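# Universal Criteria for Blind Deconvolution of Dependent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the Shalvi–Weinstein equalization theorem from independent inputs to stationary inputs that are only uncorrelated. Dependence is measured by the redundancy $R$, the mutual information between a symbol and its past. For every non-Gaussian symbol distribution of finite variance, maximizing one fixed criterion under a power constraint recovers the input, up to delay and phase, with mean square error $O(R)$. The constant depends on the symbol distribution alone, and the response may be any square-summable sequence. We exhibit a distribution for which no method attains a smaller order. Recovery is exact in two cases. The original cumulant theorem remains true for pairwise mean independent martingale differences of small redundancy. For distributions with both a discrete and a continuous part, a criterion based on atoms works for every finite $R$, provided that the discrete symbols do not occur periodically. We also treat finite equalizers and independent additive noise.

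## I. Introduction

In blind deconvolution, an unobserved sequence $a_i$ passes through an unknown linear channel, and an equalizer must undo the distortion using only the statistics of its own output $z_i$. The theory usually takes the $a_i$ to be independent and identically distributed (i.i.d.). Coded data, shaped constellations and seismic reflectivities may be uncorrelated, but they are rarely independent. We ask how much accuracy their dependence costs.

Benveniste, Goursat and Ruget [1] showed that, for non-Gaussian i.i.d. inputs of finite variance, it is enough to match the distributions of a single input and output symbol. Shalvi and Weinstein [2, Theorem 1] reduced this to two numbers. At equal variance, a nonzero cumulant of order above two cannot grow in magnitude, and it keeps its magnitude only when the combined response is a delay and a phase shift.

Higher moments are not essential in the independent case. This is seen in the minimum entropy principle of Donoho [3] and the uniqueness theorem of Cheng [4]. Gouriéroux and Zakoïan [5] prove uniqueness in stable domains of attraction. Laplante, Ambroise and Humbert [6] and Jha, Besserve and Buchholz [7] use the Wasserstein distance to the Gaussian law as a distribution-free criterion for independent sources.

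Results for dependent inputs are more specialized. Gamboa and Gassiat [8] treat finite alphabets when every finite word has positive probability. LeBlanc, Fijalkow and Johnson [9] study how source correlation moves the stationary points of the constant modulus criterion. Bartels and Pinaud [10] bound the error of a local kurtosis optimizer for finitely many nearly independent sources. Variance dependence and pairwise mean independence in instantaneous mixtures are studied in [11] and [12].

In this paper we allow any stationary uncorrelated input of finite redundancy $R$ whose symbols are non-Gaussian with finite variance. Theorem 1 gives a criterion whose error is $O(R)$, uniformly over responses of any length, with no mixing condition and no higher moments. Theorem 2 shows that this order cannot be improved in general. Cumulant criteria do not satisfy such a bound, but Theorem 3 restores the exact statement of [2] for a class of weakly dependent martingale differences. Theorem 4 gives exact recovery of sparse inputs with continuous amplitudes and a non-periodic support pattern, for any finite redundancy. All results concern global optima computed from exact statistics.

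## II. Mathematical Preliminaries

Write $j=\sqrt{-1}$, $\|x\|=(E|x|^2)^{1/2}$ and $\langle u,x\rangle=\mathrm{Re}(u^*x)$. For real $y$ put $\psi(y)=e^{jy}-1-jy$. Then

$$|\psi(y)|\le\min(2|y|,\,y^2/2),\qquad |\psi(y)-\psi(y')|\le \tfrac12|y-y'|\,(|y|+|y'|). \tag{1}$$

For a zero-mean real or complex variable $x$ of finite variance, define

$$q_x(u)=E\langle u,x\rangle^2,\qquad \Delta_x(u)=Ee^{j\langle u,x\rangle}-e^{-q_x(u)/2},\qquad K(x)=\sup_{u\ne0}\frac{|\Delta_x(u)|}{|u|^2}.$$

Thus $K(x)$ is the Fourier distance of Gabetta, Toscani and Wennberg [13] from $x$ to the Gaussian law with the same covariance. A related contrast appears in [14]. We use the following properties.

**(p.1)** We have $|\Delta_x(u)|\le q_x(u)$, so $K(x)\le\|x\|^2$. Also $K(\sigma x)=|\sigma|^2K(x)$, and $\Delta_x(u)=o(|u|^2)$ as $u\to0$. Finally, $K(x)=0$ exactly when $(\mathrm{Re}\,x,\mathrm{Im}\,x)$ is Gaussian, possibly degenerate.

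**(p.2)** By (1), $|K(x)-K(y)|\le\|x-y\|(\|x\|+\|y\|)$. For independent $x,y$ we have $|\Delta_{x+y}|\le|\Delta_x|+|\Delta_y|$, so $K(x+y)\le K(x)+K(y)$.

Let $a_i$ be a stationary sequence with symbol distribution $\mu$. Let $\pi_i$ be the conditional law of $a_i$ given its past, and let $D$ denote relative entropy in nats. The *redundancy* is

$$R=I(a_0;a_{-1},a_{-2},\dots)=E\,D(\pi_0\|\mu).$$

It vanishes exactly for i.i.d. sequences.

**(p.3)** By the chain rule, $D_n=D(\mathrm{law}(a_1,\dots,a_n)\|\mu^{\otimes n})$ satisfies $D_n\le nR$ and $D_n/n\to R$. Hence time reversal does not change $R$.

**(p.4)** By Pinsker's inequality, the expected total variation distance between $\pi_0$ and $\mu$ is at most $\sqrt{R/2}$. Moreover, if $|f|\le1$, then

$$\|E[f(a_0)\mid\text{past}]-Ef(a_0)\|\le\sqrt{2R}.$$

By (p.3), the same holds with the future in place of the past.

**(p.5)** The Donsker–Varadhan inequality states that $E_Pf\le D(P\|Q)+\log E_Qe^f$. Suppose that a real variable $W$ satisfies $Ee^{\lambda W}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Applying the inequality to the conditional law of $W$ given $X$ and optimizing over $\lambda$, as in [15], gives

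$$\|E[W\mid X]\|^2\le2\sigma^2I(X;W).$$

## III. Development of the Criteria

Unless stated otherwise, we assume the following.

(i) The input is stationary, real or complex, and normalized so that $Ea_i=0$ and $E|a_i|^2=1$. It is uncorrelated, meaning that $Ea_ia_k^*=Ea_ia_k=0$ for $i\ne k$. Its symbol distribution $\mu$ is non-Gaussian, and $R<\infty$.

(ii) The channel $h_i$ is summable, and its transfer function has no zeros on the unit circle.

(iii) The combined response $s=h\circ c$ of the channel and the equalizer $c$ is square-summable. Here $\circ$ denotes convolution.

The output is $z_i=\sum_ls_la_{i-l}$. The power constraint of [2] reads

$$E|z_i|^2=E|a_i|^2,\qquad\text{that is,}\qquad\sum_l|s_l|^2=1. \tag{2}$$

Under (2), put $d=d(s)=1-\max_l|s_l|^2$. The intersymbol interference is $d/(1-d)$, and

$$\min_{k,\phi}E|z_i-e^{j\phi}a_{i-k}|^2=2-2\sqrt{1-d}\le2d. \tag{3}$$

Our criterion is

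$$F(z)=K(z_0)-\Gamma(z),\qquad \Gamma(z)=\sum_{k\ne0}|Ez_kz_0^*|^2. \tag{4}$$

It uses no knowledge of $\mu$ or $R$. Note that $F(a)=K(a_0)$.

Put $\kappa=K(a_0)\in(0,1]$. By (p.1), (1) and dominated convergence, we can fix $\rho\in(0,1]$ such that

$$|\Delta_{a_0}(u)|\le\kappa|u|^2/2,\qquad\|\psi(\langle u,a_0\rangle)\|\le\kappa|u|/4\qquad(|u|\le\rho). \tag{5}$$

Set $\alpha_0=\rho^2\kappa^2/8$. We first treat independent symbols.

**Lemma 1.1.** Let $a'_i$ be i.i.d. with law $\mu$, let $s$ satisfy (2), and put $z'_0=\sum s_la'_{-l}$. Then $K(z'_0)\le\kappa-\alpha_0d$. Moreover, $|\Delta_{z'_0}(u)|\le\kappa|u|^2/2$ for $|u|\le\rho$.

*Proof:* Enumerate the taps as $l=1,2,\dots$, fix $u\ne0$, and put

$$x_l=|\Delta_{a_0}(s_l^*u)|/|u|^2\le\kappa|s_l|^2.$$

Replace the factors of the characteristic function by their Gaussian counterparts one at a time. Since $q_{a_0}(s_m^*u)\ge|u|^2x_m$, this gives

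$$\frac{|\Delta_{z'_0}(u)|}{|u|^2}\le\sum_lx_l\exp\Big(-\frac{|u|^2}2\sum_{m<l}x_m\Big).$$

For $|u|\le\rho$, the right side is at most $\kappa/2$ by (5).

For $|u|>\rho$, use $e^{-y}\le1-y/2$ on $[0,1]$ to bound it by

$$\sum_lx_l-\frac{\rho^2}4\sum_{m<l}x_mx_l.$$

This expression increases in each $x_l$, so we may replace $x_l$ by $\kappa|s_l|^2$. The result is $\kappa-\alpha_0(1-\sum|s_l|^4)\le\kappa-\alpha_0d$. Q.E.D.

We now construct $a'$ together with the actual input, using Marton's coupling [16]. Let $U_i$ be i.i.d. uniform variables independent of $a$, and let $\mathcal F_i=\sigma(a_k,U_k:k\le i)$. Write $f_i=d\pi_i/d\mu$. Using $U_i$, set $a'_i=a_i$ with probability $\min(1,1/f_i(a_i))$. Otherwise draw $a'_i$ from the normalized measure $(\mu-\pi_i)_+$.

Given $\mathcal F_{i-1}$, the symbol $a_i$ has law $\pi_i$ and $a'_i$ has law $\mu$. Hence $a'_i$ is independent of $\mathcal F_{i-1}$, and $a'$ is i.i.d. The pair $(a,a')$ is stationary, and (p.4) gives

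$$P(a_0\ne a'_0)\le\sqrt{R/2}. \tag{6}$$

Both symbols have law $\mu$. Therefore, whenever $E|a_0|^n<\infty$,

$$E|a_0-a'_0|^n\to0\quad\text{as }R\to0,\text{ at a rate depending only on }\mu\text{ and }n. \tag{7}$$

The main step is to keep the two sequences close after filtering. For a sequence $t$ with $\sum|t_l|^2=1$ and transfer function $T$, put

$$v=\sum t_la_{-l},\qquad v'=\sum t_la'_{-l},\qquad N(t)=\int|T|^4\ge1.$$

Integrals over frequency are taken with respect to $d\omega/2\pi$.

**Lemma 1.2.** For every $\varepsilon>0$ there is $\eta>0$, depending only on $\mu$ and $\varepsilon$, such that:

(a) if $R\le\eta$, then $E[|v'|^2\mathbf 1\{a_0\ne a'_0\}]\le\varepsilon$;

(b) if $N(t)<\infty$ and $RN(t)\le\eta$, then $\|v-v'\|\le\varepsilon$.

*Proof:* Let $b_i$ be $a'_i\mathbf 1\{|a'_i|\le L\}$ minus its mean. Then $|b_i|\le2L$, and $\tau=\|a'_0-b_0\|$ tends to zero as $L\to\infty$. Put $w=\sum t_lb_{-l}$. Independence gives $\|v'-w\|=\tau$ and $E|w|^4\le3(2L)^4$. Thus, for every event $A$,

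$$\|v'\mathbf 1_A\|\le\tau+3L\,P(A)^{1/4}.$$

With (6), this proves (a).

For (b), put $r_m=\sum_kt_{k+m}t_k^*$, so that $r_0=1$ and $\sum|r_m|^2=N(t)$. Both $a$ and $b$ are white, so their cross-spectral density is bounded. Parseval's identity gives

$$Evw^*=\sum_mr_m\,Ea_0b_m^*.$$

The terms with $m>0$ vanish, because $b_m$ is independent of $\mathcal F_{m-1}$. Hence

$$Evw^*=Ea_0b_0^*+Ea_0W,\qquad W=\sum_{m<0}r_mb_m^*.$$

By Hoeffding's lemma, the real and imaginary parts of $W$ satisfy the hypothesis of (p.5) with $\sigma^2=4L^2N(t)$. Also $I(a_0;W)\le I(a_0;\mathcal F_{-1})=R$. Therefore

$$|Ea_0W|\le\|E[W\mid a_0]\|\le4L\sqrt{RN(t)}.$$

Since $\|v\|=\|a_0\|$ and $\|w\|=\|b_0\|$, we obtain

$$\|v-w\|^2\le\|a_0-b_0\|^2+8L\sqrt{RN(t)}.$$

Here $\|a_0-b_0\|\le\|a_0-a'_0\|+\tau$. Choose $L$ large and then $\eta$ small, using (7). Q.E.D.

**Theorem 1. (general case)** For every non-Gaussian $\mu$ of zero mean and unit variance, there are constants $\alpha,\beta>0$ with the following property. Let $a$ be any input satisfying (i) with symbol distribution $\mu$, and let $s$ be any square-summable sequence.

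If

$$E|z_i|^2=E|a_i|^2,$$

then

$$F(z)\le F(a)-\alpha\,d(s)+\beta R. \tag{8}$$

*Proof:* We may assume that $d>0$ and $\Gamma=\Gamma(z)<\infty$. After a delay and a phase shift, the largest tap is $s_0=\sqrt{1-d}$. Put $t_0=0$ and $t_l=s_l/\sqrt d$ for $l\ne0$. Then

$$z_0=s_0a_0+\sqrt d\,v,\qquad z'_0=s_0a'_0+\sqrt d\,v'. \tag{9}$$

*Step 1: expansion about the largest tap.* Fix $u\ne0$. Put $X=e^{j\langle u,s_0a_0\rangle}$ and $y=\sqrt d\langle u,v\rangle$, and define $X',y'$ in the same way from $a'$. We have $EX=EX'$ and $EX'y'=0$. Since the input is uncorrelated, $q_{z_0}=q_{z'_0}$. Thus

$$\Delta_{z_0}(u)-\Delta_{z'_0}(u)=jEXy+\big(EX\psi(y)-EX'\psi(y')\big). \tag{10}$$

Write the bracket as $EX(\psi(y)-\psi(y'))+E(X-X')\psi(y')$ and apply (1). Its modulus is at most $\theta d|u|^2$, where

$$\theta=\min\big(1,\ \|v-v'\|+E[|v'|^2\mathbf 1\{a_0\ne a'_0\}]\big).$$

The bound with $\theta=1$ follows directly from $|\psi(y)|\le y^2/2$.

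*Step 2: the linear term.* Suppose that $|u|\le\rho$. Since $y$ has zero mean and is uncorrelated with $a_0$, (5) gives

$$|EXy|=|E\psi(\langle u,s_0a_0\rangle)y|\le\kappa|u|^2/4.$$

By Lemma 1.1, $|\Delta_{z_0}(u)|/|u|^2\le3\kappa/4+\theta d\le\kappa-\alpha_0d+\theta d$.

Now suppose that $|u|>\rho$. Split $v=v_-+v_+$ into its past and future parts, so that $\|v_-\|^2+\|v_+\|^2=1$. Apply (p.4) to each part:

$$|EXy|\le\sqrt d\,|u|\sqrt{2R}\,(\|v_-\|+\|v_+\|)\le2|u|\sqrt{Rd}.$$

Combining the two ranges of $u$ and using Lemma 1.1, we get

$$K(z_0)\le\kappa-\alpha_0d+\theta d+2\sqrt{Rd}/\rho. \tag{11}$$

*Step 3: the quadratic term.* Let $S$ be the transfer function of $s$, so that $\Gamma=\int(|S|^2-1)^2$. Where $|S|\le2$, we have $|S-s_0|^4\le9|S-s_0|^2$. Where $|S|>2$, we have $|S-s_0|^2\le3(|S|^2-1)$. Hence

$$N(t)=d^{-2}\int|S-s_0|^4\le9(d+\Gamma)/d^2.$$

Take $\eta$ from Lemma 1.2 with $\varepsilon=\alpha_0/4$. If $RN(t)\le\eta$, then $\theta\le\alpha_0/2$. Otherwise $d^2<(9R/\eta)(d+\Gamma)$, which gives $d\le9R/\eta+3\sqrt{R\Gamma/\eta}$. As $\theta\le1$, in both cases

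$$\theta d\le\alpha_0d/2+9R/\eta+3\sqrt{R\Gamma/\eta}.$$

Also $2\sqrt{Rd}/\rho\le\alpha_0d/4+4R/(\alpha_0\rho^2)$. Put $\alpha=\alpha_0/4$. Then (11) gives

$$K(z_0)\le\kappa-\alpha d+\beta_1\big(R+\sqrt{R\Gamma}\big), \tag{12}$$

where $\beta_1$ depends only on $\mu$. Since $\beta_1\sqrt{R\Gamma}\le\Gamma+\beta_1^2R/4$, (8) follows. Q.E.D.

For $R=0$, Theorem 1 says that $F(z)\le F(a)$, with equality only for a delay and a phase shift. Criteria with that property are known for i.i.d. inputs. The new content is the term $\beta R$ and its uniformity over inputs and responses.

**Corollary 1.1.** Under the assumptions of Theorem 1, if $F(z)\ge F(a)-\varepsilon$, then for some $k$ and $\phi$,

$$E|z_i-e^{j\phi}a_{i-k}|^2\le2(\beta R+\varepsilon)/\alpha.$$

This holds with $\varepsilon=0$ for every global maximizer of $F$ under (2). It also holds with $\varepsilon=0$ whenever $z$ is uncorrelated and $z_0$ has law $\mu$.

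*Proof:* Combine (3) and (8). In both special cases, $F(z)\ge F(a)$. Q.E.D.

**Corollary 1.2.** Suppose that $a$ and $\tilde a=s\circ a$ both satisfy (i), possibly with different symbol distributions. Then

$$d(s)\le\max(\beta R/\alpha,\ \tilde\beta\tilde R/\tilde\alpha),$$

where the tildes mark the constants and redundancy of $\tilde a$.

*Proof:* Both sequences are white, so $|S|=1$ almost everywhere. The inverse filter has taps $s_{-l}^*$ and the same value of $d$. Apply Theorem 1 with the sequence of smaller $F$ as the input. Q.E.D.

These corollaries are stable forms of the theorems in [1] and [4]. The next result shows that their order of accuracy is a limit of the problem itself.

**Theorem 2. (lower bound)** There is a non-Gaussian real distribution $\mu$ with the following property. For every $0<r\le1/16$, there are two inputs satisfying (i), each with symbol distribution $\mu$ and redundancy at most $r$, which produce the same observation through channels satisfying (ii). Every estimate formed from that observation has mean square error at least $r$ for one of the two inputs, even after the best fixed delay and phase shift.

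*Proof:* Let $\mu$ be the symmetric infinitely divisible law with Gaussian variance $1/2$ and Lévy density $g(x)/x^2$, where $g=\frac14\mathbf 1_{[-1,1]}$. It is non-Gaussian and has variance one.

Put $t=\sqrt r$ and let $\zeta$ denote the unit delay. The all-pass filter $(1-t\zeta^{-1})/(1-t\zeta)$ has taps

$$p_{-1}=-t,\qquad p_l=(1-t^2)t^l\quad(l\ge0).$$

They satisfy $\sum_{l\ne0}|p_l|=2t+t^2<p_0$. Define a positive operator, summing over the nonzero taps, by

$$Pf(x)=\sum_{l\ne0}\frac{|p_l|}{p_0}f(xp_0/p_l).$$

Then $Pg\le\lambda g$ for some $\lambda<1$. The alternating series $f=\sum_{n\ge0}(-P)^ng$ therefore converges, with $0\le f\le g$ and $f+Pf=g$.

Let $b_i$ be i.i.d., symmetric and infinitely divisible, with Gaussian variance $1/2$ and Lévy density $f(p_0x)/(p_0x^2)$. Define

$$a_i=\sum_lp_lb_{i-l},\qquad\tilde a_i=\sum_lp_lb_{i+l}.$$

Each symbol has Gaussian variance $1/2$ and Lévy density $(f+Pf)/x^2$, so its law is $\mu$. Both sequences are uncorrelated. Their laws are time reversals of each other, so they have the same redundancy $R$.

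Write $\mathcal H$ for differential entropy. We have $a_i-ta_{i-1}=b_i-tb_{i+1}$. Given the $b_i$ with $i\notin[1,n]$, the affine map

$$(b_1,\dots,b_n)\mapsto(a_1,\ a_2-ta_1,\ \dots,\ a_n-ta_{n-1})$$

is triangular with diagonal $(p_0,1,\dots,1)$. Hence $\mathcal H(a_1,\dots,a_n)\ge n\mathcal H(b_0)+\log p_0$. By (p.3), $R\le\mathcal H(a_0)-\mathcal H(b_0)$.

Write $a_0=p_0b_0+w$, where $w$ is independent of $b_0$ and has variance $1-p_0^2$. The term $p_0b_0$ has a Gaussian component of variance $p_0^2/2$. Data processing and the capacity formula for the Gaussian channel give

$$R\le I(w;a_0)+\log p_0\le\tfrac12\log(2-p_0^2)\le t^2=r.$$

Finally, $\tilde a=s\circ a$ for the summable all-pass filter $(1-t\zeta)^2/(1-t\zeta^{-1})^2$. So $\tilde a$ is the observation both from the input $a$ through $s$ and from the input $\tilde a$ through the identity channel. The largest tap of $s$ is $1-4t^2+3t^4$. Thus, for all $k,k'$ and $\phi$,

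$$\|\tilde a_k-e^{j\phi}a_{k'}\|^2\ge8t^2-6t^4\ge4r.$$

The triangle inequality completes the proof. Q.E.D.

*Comment:* The magnitude of the fourth cumulant cannot replace $K$ in Theorem 1. For $n$ a power of two, take a Golay pair [17]. This is a pair $x,y\in\{\pm1\}^n$ whose transfer functions satisfy $|X|^2+|Y|^2=2n$.

Form the input from independent blocks of length $n$, with a uniformly random offset. With probability $p=n^{-1/2}$, a block is chosen uniformly from $\pm x,\pm y$. Otherwise it consists of independent fair signs. This input is stationary and uncorrelated, with equiprobable binary symbols. Its entropy rate is at least $(1-p)\log2$, so $R\le p\log2$.

Let $s$ be the reversal of $x/\sqrt n$. Then $d=1-1/n$ and $\Gamma(z)\le1$. However, $|z_0|=\sqrt n$ with probability at least $p/(2n)$, so $Ez_0^4\ge\sqrt n/2$. The cumulant inequality of [2] therefore fails by an unbounded margin while $R\to0$.

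It does survive under a condition on conditional means. As in [2], $\mathrm{cum}(x:p;x^*:q)$ denotes the joint cumulant of $p$ copies of $x$ and $q$ copies of $x^*$.

**Theorem 3. (martingale case)** In addition to (i) and (2), suppose that

$$E[a_0\mid a_{-1},a_{-2},\dots]=0,\qquad E[a_k\mid a_0]=0\quad(k\ne0). \tag{13}$$

(a) There is $R_0>0$, depending only on $\mu$, such that $R\le R_0$ implies

$$K(z_0)\le K(a_0)-\alpha_0d/2.$$

(b) Let $n=p+q>2$, and suppose that $E|a_0|^n<\infty$ and $\mathrm{cum}(a_0:p;a_0^*:q)\ne0$. There is $R_1>0$, depending only on $\mu,p,q$, such that $R\le R_1$ implies

$$|\mathrm{cum}(z_0:p;z_0^*:q)|\le(1-d/4)\,|\mathrm{cum}(a_0:p;a_0^*:q)|.$$

In each case, the output attains the input's value if and only if $z_i=e^{j\phi}a_{i-k}$ for some $k$ and $\phi$.

*Proof:* Equality is clear when $d=0$. For $d>0$ use (9). By (13), the sequences $a$, $a'$ and $a-a'$ are martingale differences for $\mathcal F_i$, and $E[v\mid a_0]=0$.

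(a) The term $EXy$ in (10) vanishes, so the last term of (11) can be omitted. Orthogonality gives $\|v-v'\|=\|a_0-a'_0\|$ for every $t$. By (7) and Lemma 1.2(a), $\theta\le\alpha_0/2$ once $R$ is small. The derivation of (11) did not use $\Gamma<\infty$, so (a) follows.

(b) Write $\|\cdot\|_n$ for the $L^n$ norm. For stationary martingale differences $\xi_i$, the inequalities of Burkholder and Minkowski give $\|\sum t_l\xi_{-l}\|_n\le C_n\|\xi_0\|_n$. Hence

$$\|v\|_n,\ \|v'\|_n\le C_n\|a_0\|_n,\qquad\|v-v'\|_n\le C_n\|a_0-a'_0\|_n.$$

Expand the cumulants of $z_0$ and $z'_0$ by multilinearity, and group the terms by the number of arguments coming from $v$ or $v'$.

- The terms with no such argument coincide.
- The terms with exactly one vanish. Indeed, each product of moments in such a cumulant contains a factor that is zero because $E[v\mid a_0]=0$ or $E[v'\mid a'_0]=0$.
- Each remaining term has a coefficient of modulus at most $d$.

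By Hölder's inequality, the joint cumulant is a bounded multilinear form on $L^n$. The two cumulants therefore differ by at most $Cd\|a_0-a'_0\|_n$, where $C$ depends only on $\mu$ and $n$.

For i.i.d. symbols, filtering multiplies the cumulant by $\sum s_l^ps_l^{*q}$ [2, eq. (6)]. This factor has modulus at most $\max|s_l|\le1-d/2$. Now apply (7). Q.E.D.

At $R=0$, part (b) gives Theorem 1 of [2]. Condition (13) holds, for example, when a stationary sequence of amplitudes is multiplied by independent fair signs.

We next remove the smallness condition on $R$ for distributions with a discrete and a continuous part. Let $\Theta(x)=\sum_\xi P(x=\xi)$ be the total mass of the atoms of $x$, and let $A$ be the set of atoms of $\mu$.

**Theorem 4. (mixed case)** In place of (i), assume only that $a$ is stationary with $R<\infty$. Let $s\ne0$ be square-summable, and suppose that the series defining $z_0$ converges in probability. Then

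$$\Theta(z_0)\le P(a_{-l}\in A\text{ for all }l\text{ with }s_l\ne0)\le\Theta(a_0). \tag{14}$$

Suppose also that there is no $m\ge1$ for which $\mathbf 1\{a_0\in A\}=\mathbf 1\{a_m\in A\}$ almost surely. Then $\Theta(z_0)=\Theta(a_0)$ if and only if $s$ has exactly one nonzero tap.

*Proof:* We combine a pivot argument in the style of Odlyzko [18] with a product expansion from the theory of Chernoff bounds [19].

Fix a nonzero tap and a point $x$. After a delay and a scaling, assume that this tap is $s_0=1$. We claim that

$$P_0=P(z_0=x,\ a_0\notin A)=0.$$

Choose $M$ with $\sum_{i\ne0}|s_{Mi}|^2\le1/16$. Let $z^L$ be the output of $s$ truncated to $[-L,L]$. For $\lambda>0$ put

$$Y_i=\mathbf 1\{a_{Mi}\notin A\}\,e^{-\lambda|z^L_{Mi}-x|^2},\qquad\gamma=\sup_y\int_{A^c}e^{-\lambda|\xi-y|^2/9}\,\mu(d\xi).$$

The restriction of $\mu$ to $A^c$ has no atoms, so $\gamma\to0$ as $\lambda\to\infty$.

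Let $E'$ denote expectation for i.i.d. symbols of law $\mu$, and let $J$ be a set of $m$ integers. Condition on all symbols except $\xi=(a_{Mi})_{i\in J}$. The vector $(z^L_{Mi}-x)_{i\in J}$ then has the form $B\xi+b$, where the Frobenius norm satisfies $\|B-I\|_F\le\sqrt m/4$.

For any orthogonal projection $\Pi$ of rank at least $m/2$,

$$\|\Pi B\|_F\ge\sqrt{m/2}-\sqrt m/4\ge\sqrt m/3.$$

We can therefore select $\lceil m/2\rceil$ columns of $B$ in succession, each at distance at least $1/3$ from the span of its predecessors.

Consider the coordinate of $B\xi+b$ along the $k$-th Gram–Schmidt vector of these columns. It contains the $k$-th selected symbol with a coefficient of modulus at least $1/3$, and it contains no earlier selected symbol. Keep only these coordinates in the exponent, and integrate the selected symbols in order. Each integration contributes at most $\gamma$, so

$$E'\prod_{i\in J}Y_i\le\gamma^{m/2}.$$

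For $w>0$, expanding the product gives

$$E'\prod_{i=1}^n(1+wY_i)\le(1+w\sqrt\gamma)^n.$$

This product depends on at most $Mn+2L$ consecutive symbols. By (p.3) and (p.5), the actual input satisfies

$$nE\log(1+wY_0)\le(Mn+2L)R+n\log(1+w\sqrt\gamma).$$

Divide by $n$, and let $n$, $L$ and $\lambda$ tend to infinity in that order. We obtain $P_0\log(1+w)\le MR$. Since $w$ is arbitrary, $P_0=0$.

Applying the claim to the countably many taps and atoms of $z_0$ proves (14). If two taps at distance $m$ are nonzero and $\Theta(z_0)=\Theta(a_0)$, then $P(a_0\in A,\,a_m\in A)=P(a_0\in A)$. By stationarity, the two indicators agree almost surely, which was excluded. A single nonzero tap clearly preserves $\Theta$. Q.E.D.

Theorem 4 covers sparse Bernoulli–Gaussian symbols with dependent locations and amplitudes. Finite redundancy cannot simply be omitted. For i.i.d. Bernoulli–Gaussian $b_i$ and $0<t<1$, the sequences $b_i+tb_{i-1}$ and $tb_i+b_{i-1}$ have the same symbol distribution, yet they differ by a nontrivial all-pass filter.

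## ALGORITHM IMPLEMENTATION

Theorem 1 leads to the problem

$$\text{Max } F(z)\qquad\text{subject to }E|z_i|^2=1.$$

An equalizer of finite length does not lose the guarantee. By (ii) and Wiener's lemma, the inverse channel is summable. Truncate it to $[-n,n]$ and normalize the output power. The combined response tends to the identity in $\ell^1$, so $\Gamma(z)\to0$, and $K(z_0)\to K(a_0)$ by (p.2).

The supremum of $F$ over equalizers supported on $[-n,n]$ is therefore at least $F(a)-\varepsilon_n$, where $\varepsilon_n\to0$. Any such equalizer that comes within $\varepsilon$ of the supremum satisfies

$$d(s)\le(\beta R+\varepsilon_n+\varepsilon)/\alpha.$$

Thus the errors from dependence, truncation and incomplete optimization add. We do not claim that $F$ is free of spurious local maxima, and we do not analyze estimation from a finite record.

## EFFECT OF ADDITIVE NOISE

Let $z$ satisfy (2), and suppose that the normalized equalizer output is

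$$x_i=\sqrt{1-\sigma^2}\,z_i+e_i.$$

Here $e$ is stationary zero-mean noise, independent of $a$, with power $\sigma^2\le1/2$ and $\Gamma(e)<\infty$. Its distribution is otherwise arbitrary.

By (p.1) and (p.2), $K(x_0)\le K(z_0)+\sigma^2$. Correlations add, so

$$\sqrt{\Gamma(z)}\le2\sqrt{\Gamma(x)}+2\sqrt{\Gamma(e)}.$$

If $\Gamma(x)<\infty$, substitution in (12) gives

$$F(x)\le F(a)-\alpha\,d(s)+(\beta_1+2\beta_1^2)R+\sigma^2+\Gamma(e).$$

Hence $F(x)\ge F(a)-\varepsilon$ implies $d(s)=O(R+\varepsilon+\sigma^2+\Gamma(e))$, with a constant that depends only on $\mu$.
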